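\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}{Notation}
\numberwithin{equation}{section}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}
\title[Deviations of non-ergodic Ornstein--Uhlenbeck processes]{Large and small deviations for non-ergodic Ornstein--Uhlenbeck processes with general Gaussian noise: a threshold at $H=3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

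\begin{abstract}
We study the least squares estimator of the drift $\theta>0$ of a non-ergodic Ornstein--Uhlenbeck process. The noise is Gaussian, and the mixed derivative of its covariance differs from that of fractional Brownian motion (fBm) of index $H$ by $O((st)^{H-1})$. The known consistency and Cauchy limit theorems on this class show no threshold in $H$. We prove that the error probabilities have one. The estimator satisfies a large deviation principle with speed $T$ for every non-degenerate noise of the class if and only if $H<3/4$, and the rate at $x\ne\theta$ is then $\max(x,\theta)$. For $H>3/4$, the probability of overestimating $\theta$ by a fixed amount is at most $\exp(-\theta T-cT^\rho)$, where $\rho=2(1-H)(1+2H)/(2-H)$, and this exponent is sharp. We also show that all noises of the class have the logarithmic $L^2$ small ball asymptotics of fBm if and only if $H\le3/4$. For $H>3/4$ every small ball exponent in $(4(1-H)/H,1/H]$ occurs, and none outside the closure of this interval does. The extremal noises are wavelet series whose coefficients are correlated by means of polynomials over finite fields.
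\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the non-ergodic Ornstein--Uhlenbeck (O-U) process
\begin{equation}\label{model}
\mathrm{d}X_t=\theta X_t\dif t+\mathrm{d}G_t,\qquad X_0=0,
\end{equation}
with unknown drift $\theta>0$. The noise $G$ is a continuous centered Gaussian process with $G_0=0$.

In the ergodic case $\theta<0$, least squares estimation for fractional Brownian motion (fBm) is treated in \cite{HN,HNZ}. In \cite{CZ,CGL}, fBm is replaced by any noise satisfying the following hypothesis, which we state in integrated form.

\begin{hyp}\label{hyp}
Let $H\in(0,1)$, and let $R_H(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$ be the covariance of the fBm $B^H$. There are a measurable function $\Phi$ and a constant $C_0$ such that, for all $s,t\ge0$,
\[
E(G_sG_t)=R_H(s,t)+\int_0^s\!\!\int_0^t\Phi(u,v)\dif v\dif u,\qquad |\Phi(u,v)|\le C_0(uv)^{H-1}.
\]
\end{hyp}

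In the non-ergodic case, the least squares estimator (LSE) is
\begin{equation}\label{lse}
\tilde\theta_T=\frac{X_T^2}{2\|X\|_T^2},\qquad \|X\|_T^2=\int_0^TX_t^2\dif t .
\end{equation}
It was studied for fBm in \cite{BEO}, and under abstract conditions on $G$ in \cite{EEO}. Lu \cite{Lu} derived these conditions from Hypothesis \ref{hyp} for every $H\ne\frac12$, obtaining strong consistency and a Cauchy limit for $e^{\theta T}(\tilde\theta_T-\theta)$. The kernel $\Phi$ enters the limit only through the number
\[
\sigma_\zeta^2=E\zeta^2,\qquad\text{where }\ \zeta=\int_0^\infty e^{-\theta s}\dif G_s .
\]
We call the noise \emph{non-degenerate} if $\sigma_\zeta>0$. Thus, at the level of limit laws, every non-degenerate noise of the class behaves like fBm, whatever the value of $H$.

We ask whether Hypothesis \ref{hyp} also determines the probability that $\tilde\theta_T$ makes an error of fixed size. The closest results that we know concern specific noises. Large deviations in the explosive case were obtained by Bercu \cite{B} for Gaussian autoregressions, and by Bercu, Coutin and Savy \cite{BCS} and Bercu and Richou \cite{BR} for the maximum likelihood estimator with Brownian noise. Rate functions with a flat part and an isolated zero already appear in this work. For Brownian noise, the function $\max(x,\theta)$ below can be computed from the joint rate function in \cite{BR}. The maximum likelihood estimator of the ergodic fractional O-U process is treated in \cite{BCS2}. These papers use the explicit form of the law of the process, which Hypothesis \ref{hyp} does not provide.

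As in \cite{Lu}, we write $\sigma_G^2=H\Gamma(2H)\theta^{-2H}$.

\begin{theorem}\label{thmA}
Assume Hypothesis \ref{hyp} and $\sigma_\zeta>0$, and let $T\to\infty$.
\begin{enumerate}
\item For every $H\in(0,1)$ and $0<x<\theta$,
\[
P(\tilde\theta_T\le x)\sim\frac{2\sigma_G}{\sigma_\zeta}\sqrt{\frac{\theta xT}{\pi(\theta-x)}}\;e^{-\theta T}.
\]
\item For every $H\in(0,1)$ and $x>\theta$, $\liminf T^{-1}\log P(\tilde\theta_T>x)\le-x$.
\item If $H<\frac34$, then $\lim T^{-1}\log P(\tilde\theta_T>x)=-x$ for every $x>\theta$. Moreover, $\tilde\theta_T$ satisfies the large deviation principle (LDP) on $[0,\infty)$ with speed $T$ and rate function
\[
I(\theta)=0,\qquad I(x)=\max(x,\theta)\quad(x\ne\theta).
\]
\end{enumerate}
\end{theorem}

The main result is that (3) fails from $H=\frac34$ on, and that the largest possible failure can be found. Put
\begin{equation}\label{rho}
\rho=\frac{2(1-H)(1+2H)}{2-H}.
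\end{equation}
Then $\rho=1$ for $H=\frac34$, and $0<\rho<1$ for $\frac34<H<1$.

\begin{theorem}\label{thmB}
Let $\frac34\le H<1$.
\begin{enumerate}
\item Assume Hypothesis \ref{hyp} and $\sigma_\zeta>0$. For every $x>\theta$ there is $c>0$ such that
\[
P(\tilde\theta_T>x)\le\exp(-\theta T-cT^\rho)\qquad\text{for all large }T.
\]
\item If $H>\frac34$, there is a single noise satisfying Hypothesis \ref{hyp}, non-degenerate for every $\theta>0$, with the following property. For all $x>\theta>0$ there is $C<\infty$ such that
\[
P(\tilde\theta_T>x)\ge\exp(-\theta T-CT^\rho)\qquad\text{for all large }T\in\{2,4,8,\dots\}.
\]
\item If $H=\frac34$, $x>\theta>0$ and $\epsilon>0$, there is a non-degenerate noise satisfying Hypothesis \ref{hyp} such that $P(\tilde\theta_T>x)\ge e^{-(\theta+\epsilon)T}$ for all large $T\in\{2,4,8,\dots\}$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thmA}(2), some restriction on the horizons $T$ is unavoidable in these lower bounds.

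\begin{corollary}\label{cor}
Fix $\theta>0$. The LSE satisfies an LDP with speed $T$ for every non-degenerate noise satisfying Hypothesis \ref{hyp} if and only if $H<\frac34$.
\end{corollary}

The same question can be asked about small values of the denominator in \eqref{lse} on a fixed interval. For fBm, $-\log P(\|B^H\|_T\le\varepsilon)$ is asymptotic to a multiple of $\varepsilon^{-1/H}$ \cite{Br}; see \cite{CK,NP} for refinements and for other processes. The threshold is again $\frac34$, but the critical value now lies on the other side.

\begin{theorem}\label{thmC}
Fix $T>0$, let $Z$ be either $X$ or $G$, and let $\varepsilon\to0$.
\begin{enumerate}
\item If $H\le\frac34$, Hypothesis \ref{hyp} implies $\log P(\|Z\|_T\le\varepsilon)\sim\log P(\|B^H\|_T\le\varepsilon)$.
\item If $H>\frac34$, Hypothesis \ref{hyp} implies that, for some $c,C>0$,
\[
c\,\varepsilon^{-4(1-H)/H}\le-\log P(\|Z\|_T\le\varepsilon)\le C\varepsilon^{-1/H}.
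\]
\item If $H>\frac34$ and $4(1-H)/H<\beta\le1/H$, there is a noise satisfying Hypothesis \ref{hyp} for which $-\log P(\|Z\|_T\le\varepsilon)\asymp\varepsilon^{-\beta}$.
\end{enumerate}
\end{theorem}

The next two examples concern non-degeneracy.

\begin{example}
If $G$ is $H$-self-similar, then $\sigma_\zeta^2=c\theta^{-2H}$. Here $c>0$, since otherwise the Laplace transform of $G$ would vanish identically. So fBm, sub-fractional Brownian motion and (suitably normalized) bi-fractional Brownian motion, which satisfy Hypothesis \ref{hyp} \cite{Lu,CL}, are non-degenerate.
\end{example}

\begin{example}
Hypothesis \ref{hyp} does not imply $\sigma_\zeta>0$. Let $\zeta^B=\int_0^\infty e^{-\theta s}\dif B^H_s$, $\phi(t)=E(B^H_t\zeta^B)$ and $G=B^H-\phi\,\zeta^B/E(\zeta^B)^2$. Then $\Phi(s,t)$ is a multiple of $\phi'(s)\phi'(t)$, where
\[
\phi'(t)=\theta H\int_0^\infty e^{-\theta u}\big(t^{2H-1}-\operatorname{sgn}(t-u)|t-u|^{2H-1}\big)\dif u .
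\]
This is $O(1+t^{2H-1})$ for $t\le1$ and $O(t^{2H-2})$ for $t\ge1$, so the hypothesis holds. But $\zeta=0$, and $\tilde\theta_T\to0$ in probability by Lemma \ref{dec}. Non-degeneracy must therefore be understood in the consistency theorem of \cite{Lu} as well.
\end{example}

\begin{remark}
The noises in Theorems \ref{thmB} and \ref{thmC} are constructed for the purpose. Their kernels $\Phi$ are continuous on $(0,\infty)^2$, so they satisfy the hypothesis in the differential form of \cite{Lu}. They even satisfy the stronger bound $|\Phi(s,t)|\le C(s+t)^{2H-2}$ considered in \cite{CL}.

The threshold has a geometric origin. Hypothesis \ref{hyp} allows the $N$ wavelet coefficients of one scale located in $[T,2T]$ to have mutual correlations of size $N^{2H-2}$. Such variables can be realized in a space of dimension of order $\min(N,N^{4-4H})$, and in no space of smaller order. For the first fact we use DeVore's construction of nearly orthogonal vectors \cite{DV}, and for the second the trace argument behind Welch's bound \cite{W}.
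\end{remark}

\section{Preliminary}

We write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for the inner product and the norm of $L^2[0,T]$, and $\hat g(\xi)=\int e^{-iu\xi}g(u)\dif u$. The letters $c,C$ denote positive constants that may change from line to line.

Integrals of deterministic functions against $G$ are defined by integration by parts. By Fubini's theorem, the covariance of $\int\varphi_1\dif G$ and $\int\varphi_2\dif G$ equals its value for $B^H$ plus $\iint\varphi_1(u)\varphi_2(v)\Phi(u,v)\dif u\dif v$. In particular \cite[Lemma 3.1]{Lu},
\begin{equation}\label{incr}
E(G_t-G_s)^2\le C|t-s|^{2H}.
\end{equation}
The solution of \eqref{model} is
\begin{equation}\label{sol}
X_t=G_t+\theta\int_0^te^{\theta(t-s)}G_s\dif s=e^{\theta t}\zeta-Y_t,\qquad Y_t=\int_t^\infty e^{-\theta(s-t)}\dif G_s ,
\end{equation}
and $\zeta=Y_0$. If $G=B^H$, then $Y$ is a stationary fractional O-U process, with covariance
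\[
r(t)=\int_\R e^{it\xi}f(\xi)\dif\xi,\qquad f(\xi)=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}\,\frac{|\xi|^{1-2H}}{\theta^2+\xi^2}.
\]
We have $r(0)=\sigma_G^2$ and $|r(t)|\le C(1+|t|)^{2H-2}$; see \cite{CKM}.

\begin{lemma}\label{dec}
Assume Hypothesis \ref{hyp} and put $w(t)=(1+t)^{H-1}$. Then
\begin{equation}\label{covY}
|E(Y_sY_t)-r(t-s)|\le Cw(s)w(t),\qquad T^{-1}\|Y\|_T^2\to\sigma_G^2\ \text{ in }L^2(P).
\end{equation}
If $\sigma_\zeta>0$, put $\mu(t)=E(Y_t\zeta)/\sigma_\zeta^2$, $Y^\circ=Y-\mu\zeta$ and $q(t)=e^{\theta t}-\mu(t)$. Then $|\mu|\le Cw$, the process $Y^\circ$ is independent of $\zeta$ and also satisfies \eqref{covY}, and $X=q\zeta-Y^\circ$.
\end{lemma}

\begin{proof}
The covariance bound follows from $\int_t^\infty e^{-\theta(u-t)}u^{H-1}\dif u\le Cw(t)$. It implies that the mean of $T^{-1}\|Y\|_T^2$ tends to $r(0)$, and that its variance $2T^{-2}\iint_{[0,T]^2}(EY_sY_t)^2$ tends to $0$. Taking $s=0$ gives $|\mu|\le Cw$. Finally, $E(Y^\circ_sY^\circ_t)=E(Y_sY_t)-\sigma_\zeta^2\mu(s)\mu(t)$.
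\end{proof}

\begin{notation}
For a centered Gaussian vector $Z$ in a Hilbert space, with covariance operator $K^Z$, and for $\lambda>0$, put
\[
D^Z(\lambda)=\log\det(I+\lambda K^Z)=-2\log Ee^{-\lambda\|Z\|^2/2}.
\]
When the space is $L^2[0,T]$ we write $K^Z_T$ and $D^Z_T$. For the process $X$, put
\begin{equation}\label{defV}
V_T(\lambda)=\min_{g\in L^2[0,T]}\big\{\lambda E(X_T-\langle g,X\rangle_T)^2+\|g\|_T^2\big\}.
\end{equation}
\end{notation}

\begin{lemma}\label{det}
The function $D^Z$ is concave and nondecreasing, $D^Z(0+)=0$, and the following hold.
\begin{enumerate}
\item If $A$ is a bounded operator, then $D^{AZ}(\lambda)\le D^Z(\|A\|^2\lambda)$.
\item If $Z=\sum_iZ_i$ with independent terms, then $\sup_iD^{Z_i}\le D^Z\le\sum_iD^{Z_i}$. For jointly Gaussian $Z_1,Z_2$, we have $D^{Z_1+Z_2}(\lambda)\le D^{Z_1}(2\lambda)+D^{Z_2}(2\lambda)$.
\item If $K^Z$ has rank at most $d$, then $D^Z(\lambda)\le d\log(1+\lambda E\|Z\|^2/d)\le\gamma^{-1}d^{1-\gamma}(\lambda E\|Z\|^2)^\gamma$ for every $\gamma\in(0,1]$.
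\item If $\operatorname{tr}K^Z\ge\tau>0$ and $\operatorname{tr}(K^Z)^2\le\tau^2/d$, then $D^Z(\lambda)\ge\frac12\min(\lambda\tau,d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D^Z(\lambda)=\sum_i\log(1+\lambda\kappa_i)$, where $\kappa_i$ are the eigenvalues of $K^Z$. The min-max principle gives (1), and shows that $D^Z$ is monotone in $K^Z$. Then (2) follows from $\det(I+A+B)\le\det(I+A)\det(I+B)$ for $A,B\ge0$, and from $K^{Z_1+Z_2}\le2K^{Z_1}+2K^{Z_2}$. Part (3) follows from Jensen's inequality and $\log(1+u)\le u^\gamma/\gamma$. For (4), decrease $\lambda$ to $\min(\lambda,d/\tau)$ and use $\log(1+u)\ge u-u^2/2$.
\end{proof}

The next lemma reduces the upper tail of the LSE to $D^X_T$ and $V_T$. Its first part is classical; see \cite{KB} for its interpretation in filtering.

\begin{lemma}\label{tail}
Let $x,\lambda,\delta>0$.
\begin{enumerate}
\item $V_T(\lambda)$ is continuous in $T$, and $D^X_T(\lambda)=\int_0^TV_t(\lambda)\dif t$.
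\item If $V_T(\lambda)<2x$, then $P(\tilde\theta_T>x)\le\big(1-V_T(\lambda)/(2x)\big)^{-1/2}\exp(-\frac12D^X_T(\lambda))$.
\item If $V_T(\lambda)\ge2x$, then $P(\tilde\theta_T>x)\ge c_\delta\exp(-\frac12D^X_T((1+\delta)\lambda))$, where $c_\delta>0$ depends only on $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $k(t)=E(X_tX_T)$, the minimum in \eqref{defV} equals
\[
V_T(\lambda)=\lambda EX_T^2-\lambda^2\langle k,(I+\lambda K^X_T)^{-1}k\rangle_T .
\]
This is the value at $(T,T)$ of the kernel of $\lambda K^X_T(I+\lambda K^X_T)^{-1}$. Differentiating the Fredholm series of $\det(I+\lambda K^X_T)$ in $T$ gives the first Fredholm minor at $(T,T)$, which is this value times the determinant. This proves (1).

Under the probability with density proportional to $e^{-\lambda\|X\|_T^2/2}$, the variable $X_T$ is centered Gaussian with variance $V_T(\lambda)/\lambda$, as one sees in Karhunen--Lo\`eve coordinates. Let $Q=X_T^2/(2x)-\|X\|_T^2$, so that $\{\tilde\theta_T>x\}=\{Q>0\}$. Then $Ee^{\lambda Q/2}$ equals the right side of (2) if $V_T(\lambda)<2x$, and is infinite otherwise. Markov's inequality gives (2).

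The quadratic form $Q$ is a nonnegative form of rank at most one, minus a nonnegative form whose eigenvalues $\kappa_i$ are those of $K^X_T$. By diagonalization and the min-max principle, $Q=a\xi_0^2-\sum_{i\ge1}b_i\xi_i^2$, with independent standard normal $\xi_i$, $a\ge0$ and $0\le b_i\le\kappa_i$. If $Ee^{\lambda Q/2}=\infty$, then $a\ge1/\lambda$. Hence $P(Q>0)\ge P(\xi_0^2>\lambda\sum_{i\ge1}\kappa_i\xi_i^2)$. Now (3) follows from $P(\xi_0^2>u)\ge c_\delta e^{-(1+\delta)u/2}$, $u\ge0$.
\end{proof}

We use the wavelet expansion of fBm \cite{MST} in the following form.

\begin{proposition}\label{wav}
There is a real function $\Psi$, with $\hat\Psi\in C_c^\infty(\R)$ and $\Psi(0)\ne0$, such that the functions $\psi_{jk}(t)=2^{-jH}(\Psi(2^jt-k)-\Psi(-k))$ satisfy
\[
\sum_{j,k\in\Z}\psi_{jk}(s)\psi_{jk}(t)=R_H(s,t),\qquad\sum_{j,k\in\Z}|\psi_{jk}(t)|\le C(1+t)\qquad(s,t\ge0).
\]
\end{proposition}

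\begin{proof}
Let $\psi$ be a real Lemari\'e--Meyer wavelet. Its Fourier transform is smooth, is supported in $\{2\pi/3\le|\xi|\le8\pi/3\}$, and does not vanish at $4\pi/3$. Put $\hat\Psi(\xi)=c|\xi|^{-H-1/2}\hat\psi(\xi)$. For a suitable $c$, the identity is Parseval's formula for the functions $(e^{it\xi}-1)|\xi|^{-H-1/2}$. The bound follows from $\sum_k|\psi_{jk}(t)|\le C\min(2^{-jH},t2^{j(1-H)})$. By Poisson summation, $\sum_k\Psi(k)e^{-4\pi ik/3}=\hat\Psi(4\pi/3)\ne0$. So $\Psi(0)\ne0$ after an integer translation of $\psi$.
\end{proof}

Finally, we quote three known results. Here $s_n$ denotes the $n$-th singular value of a compact operator.

\begin{theorem}\label{known}
\leavevmode
\begin{enumerate}
\item \textup{(Bronski \cite{Br})} $s_n(K^{B^H}_T)\sim\Gamma(2H+1)\sin(\pi H)\,(T/(\pi n))^{1+2H}$.
\item \textup{(Ky Fan; see \cite[Chapter II, \S2]{GK})} We have $s_{n+k-1}(A+B)\le s_n(A)+s_k(B)$ and $s_{n+k-1}(AB)\le s_n(A)s_k(B)$. If $s_n(A)\sim cn^{-p}$ and $s_n(B)=o(n^{-p})$, then $s_n(A+B)\sim cn^{-p}$.
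\item \textup{(de Bruijn; see \cite[Theorem 4.12.9]{BGT})} If $D^Z(\lambda)\sim c\lambda^\alpha$ as $\lambda\to\infty$, with $0<\alpha<1$, then $-\log P(\|Z\|\le\varepsilon)\sim c'\varepsilon^{-2\alpha/(1-\alpha)}$, where $c'>0$ depends only on $c$ and $\alpha$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thmA}, Theorem \ref{thmB} and Theorem \ref{thmC}}

Lemmas \ref{lemv} and \ref{limV} find the limit of $V_T$ and lead to Theorem \ref{thmA}. Lemma \ref{lower} bounds $D^X_T$ from below for every noise of the class. Lemmas \ref{constr} and \ref{upper} treat the noises which show that this bound is sharp.

For real $g\in L^2(0,\infty)$, extended by zero to $\R$, define
\[
J_\lambda(g)=\lambda\int_\R|1-\hat g|^2f\dif\xi+\int_0^\infty g^2\dif u,\qquad
v(\lambda)=\inf\Big\{J_\lambda(g):\int_0^\infty e^{-\theta u}g(u)\dif u=1\Big\}.
\]

\begin{lemma}\label{lemv}
The infimum may be restricted to compactly supported $g$. The function $v$ is a continuous increasing bijection from $(0,\infty)$ onto $(2\theta,\infty)$.
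\end{lemma}

\begin{proof}
Let $g$ satisfy the constraint, with $J_\lambda(g)<\infty$. Put $g_L(u)=(1-u/L)_+g(u)$, so that $g_L\to g$ in $L^2$ as $L\to\infty$. We claim that $\hat g_L\to\hat g$ in $L^2(f\dif\xi)$. For $H\le\frac12$ this holds because $f$ is bounded. For $H>\frac12$, we have $\hat g\in L^2(|\xi|^{1-2H}\dif\xi)$. The $\hat g_L$ are the Fej\'er means of $\hat g$, so they converge almost everywhere and are dominated by a multiple of the Hardy--Littlewood maximal function of $\hat g$. The maximal operator is bounded on $L^2(|\xi|^a\dif\xi)$ for $|a|<1$ \cite{M}, and the claim follows. Dividing $g_L$ by $\int_0^\infty e^{-\theta u}g_L(u)\dif u$, which tends to $1$, proves the first assertion.

The function $v$ is concave and nondecreasing, being an infimum of nondecreasing affine functions. The constraint forces $\int g^2\ge2\theta$, with equality for $g(u)=2\theta e^{-\theta u}$. So $v$ is finite and $v(0+)=2\theta$. Plancherel's formula and pointwise minimization over $\hat g(\xi)$ give
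\[
v(\lambda)\ge\int_\R\frac{\lambda f}{1+2\pi\lambda f}\dif\xi\longrightarrow\infty\qquad(\lambda\to\infty).
\]
A concave, nondecreasing, unbounded function on $(0,\infty)$ is continuous and strictly increasing.
\end{proof}

\begin{lemma}\label{limV}
Assume Hypothesis \ref{hyp} and $\sigma_\zeta>0$. Then $\limsup_{T\to\infty}V_T(\lambda)\le v(\lambda)$. If $H<\frac34$, then $V_T(\lambda)\to v(\lambda)$.
\end{lemma}

\begin{proof}
Let $g$ be compactly supported and satisfy the constraint. By \eqref{sol}, for large $T$,
\[
X_T-\int g(u)X_{T-u}\dif u=-\Big(Y_T-\int g(u)Y_{T-u}\dif u\Big).
\]
By \eqref{covY}, the variance of this variable tends to $\int|1-\hat g|^2f$. With Lemma \ref{lemv}, this gives the first assertion.

Let $H<\frac34$, and let $g_T(T-\cdot)$ be the minimizer in \eqref{defV}, with $g_T=0$ on $(T,\infty)$. By the first assertion, the $g_T$ are bounded in $L^2(0,\infty)$. We work along a sequence $T\to\infty$ on which $V_T(\lambda)$ tends to its lower limit and $g_T$ converges weakly to some $g$. By Lemma \ref{dec},
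\[
V_T(\lambda)=\lambda\sigma_\zeta^2a_T^2+\lambda EW_T^2+\int_0^\infty g_T^2\dif u,
\]
where $W_T=Y^\circ_T-\int_0^Tg_T(u)Y^\circ_{T-u}\dif u$ and
\[
a_T=q(T)-\int_0^Tg_T(u)q(T-u)\dif u=e^{\theta T}\Big(1-\int_0^\infty e^{-\theta u}g_T(u)\dif u\Big)+O(\sqrt T).
\]
Since $a_T$ is bounded, $g$ satisfies the constraint.

For fixed $s\in\R$, \eqref{covY} and the Cauchy--Schwarz inequality give
\[
E(W_TY^\circ_{T-s})=r(s)-\int_0^\infty g_T(u)r(s-u)\dif u+O\big(w(T)^2+w(T)\|w\|_T\big).
\]
Because $H<\frac34$, the error term tends to $0$, and $r,f\in L^2(\R)$. Hence
\[
E(W_TY^\circ_{T-s})\longrightarrow\int_\R e^{is\xi}(1-\hat g(\xi))f(\xi)\dif\xi .
\]
Let $p(\xi)=\sum_lc_le^{is_l\xi}$ be a finite sum. The Cauchy--Schwarz inequality for $W_T$ and $\sum_lc_lY^\circ_{T-s_l}$ yields in the limit
\[
\Big|\int p\,(1-\hat g)f\Big|^2\le\liminf EW_T^2\cdot\int|p|^2f .
\]
By the Riesz representation theorem, there is $\phi$ with $\int|\phi|^2f\le\liminf EW_T^2$ and $\int p\,(1-\hat g-\phi)f=0$ for all such $p$. The function $(1-\hat g-\phi)f$ is integrable and has zero Fourier transform, so $\phi=1-\hat g$. Since also $\int g^2\le\liminf\int g_T^2$, we obtain $\lim V_T(\lambda)\ge J_\lambda(g)\ge v(\lambda)$.
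\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
(1) Let $q_T=e^{-\theta T}q$, and let $p_\zeta$ be the density of $\zeta$. Conditioning on $\zeta=z\sqrt Te^{-\theta T}$ gives
\[
P(\tilde\theta_T\le x)=\sqrt Te^{-\theta T}\int_\R p_\zeta(z\sqrt Te^{-\theta T})P(A_T(z))\dif z,
\]
where
\[
A_T(z)=\big\{|zq_T(T)-T^{-1/2}Y^\circ_T|\le\sqrt{2x}\,\|zq_T-T^{-1/2}Y^\circ\|_T\big\}.
\]
We have $q_T(T)\to1$, $\|q_T\|_T^2\to1/(2\theta)$ and $\int_0^T|q_T|\le C$. By Lemma \ref{dec}, $Y^\circ_T$ and $\langle q_T,Y^\circ\rangle_T$ are bounded in $L^2(P)$. So the squares of the two sides in $A_T(z)$ converge in probability to $z^2$ and $2x(z^2/(2\theta)+\sigma_G^2)$. Therefore $P(A_T(z))\to\mathbf 1_{\{|z|<z_0\}}$ for $|z|\ne z_0$, where $z_0^2=2\theta x\sigma_G^2/(\theta-x)$.

Since $x<\theta$, for large $T$ the event $A_T(z)$ implies $|z|\le CT^{-1/2}(|Y^\circ_T|+\|Y^\circ\|_T)$. Thus $P(A_T(z))\le\min(1,C/z^2)$. By dominated convergence the integral tends to $2z_0/(\sqrt{2\pi}\sigma_\zeta)$, which proves (1).

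(2) Suppose the assertion fails. Then there are $y\in(\theta,x)$ and $T_0>0$ such that $P(\tilde\theta_T>x)\ge e^{-yT}$ for all $T\ge T_0$. Fix $z\in(y,x)$ and put $C_1=-\log(1-z/x)$. By Lemma \ref{tail}(2), for all $\lambda>0$ and $T\ge T_0$,
\begin{equation}\label{impl}
D^X_T(\lambda)>2yT+C_1\quad\Longrightarrow\quad V_T(\lambda)>2z.
\end{equation}
Let $\mathcal L$ be the set of $\lambda$ for which the left inequality holds at some $T\ge T_0$. It is nonempty, since $D^X_{T_0}(\lambda)\to\infty$ as $\lambda\to\infty$.

Let $\lambda\in\mathcal L$. As $V_T=\partial_TD^X_T$ and $z>y$, both inequalities in \eqref{impl} persist at all later times. Hence $\liminf D^X_T(\lambda)/T\ge2z$, and $v(\lambda)\ge2z$ by Lemma \ref{limV}. Fix $a\in(y/z,1)$. By concavity $D^X_T(a\lambda)\ge aD^X_T(\lambda)$, so $a\lambda\in\mathcal L$. Iterating, we get $v(0+)\ge2z>2\theta$, which contradicts Lemma \ref{lemv}.

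(3) By Lemmas \ref{tail}(1) and \ref{limV}, $D^X_T(\lambda)/T\to v(\lambda)$ for every $\lambda$. Let $v(\lambda_0)=2x$. Lemma \ref{tail}(2), with $\lambda\uparrow\lambda_0$, shows that the upper limit of $T^{-1}\log P(\tilde\theta_T>x)$ is at most $-x$. Lemma \ref{tail}(3), with $\lambda\downarrow\lambda_0$ and $\delta\downarrow0$, shows that the lower limit is at least $-x$.

This limit and (1) give the LDP upper bound for closed sets. They also show that $T^{-1}\log P(a<\tilde\theta_T\le b)$ tends to $-\theta$ if $0<a<b<\theta$, to $0$ if $0<a<\theta<b$, and to $-a$ if $\theta<a<b$. This gives the lower bound for open sets.
\end{proof}

From now on we write $\chi=(1+2H)/(4-2H)$. Then $\chi\ge1$ for $H\ge\frac34$, and
\begin{equation}\label{chi}
\rho=(4-4H)\chi=1+2H-2H\chi .
\end{equation}

\begin{lemma}\label{lower}
Assume Hypothesis \ref{hyp} with $H\ge\frac34$.
\begin{enumerate}
\item For fixed $T$ and large $\lambda$, $D^X_T(\lambda)\ge c\lambda^{(2-2H)/(2-H)}$.
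\item If $\sigma_\zeta>0$, then for fixed $\lambda$ and large $T$, $D^X_T(\lambda)\ge2\theta T+cT^\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$. For a large integer $N\ge T$, put $\ell=T/(2N)$ and $\varphi_i(t)=\varphi(t/\ell-i)$, $N\le i<2N$. These functions have disjoint supports in $[T/2,T]$. So the operator
\[
\mathcal B:L^2[0,T]\to\R^N,\qquad \mathcal Bh=\big(\sqrt\ell\,\langle\varphi_i'+\theta\varphi_i,h\rangle_T\big)_i
\]
has norm bounded independently of $N$ and $T$. Integration by parts gives
\[
\mathcal BY=-\mathcal BX=\Big(\sqrt\ell\int\varphi_i\dif G\Big)_i .
\]
By Hypothesis \ref{hyp}, the covariance matrix $\Sigma$ of this vector has entries
\[
\Sigma_{ij}=\ell^{1+2H}\big(u_{i-j}+O(N^{2H-2})\big),\qquad u_k=E\Big(\int\varphi(t)\dif B^H_t\int\varphi(t-|k|)\dif B^H_t\Big).
\]
Here $u_0>0$, and $u_k=O(|k|^{2H-3})$ because $\int\varphi=0$. Since $4H-2\ge1$, it follows that
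\[
\operatorname{tr}\Sigma\ge cN\ell^{1+2H},\qquad \operatorname{tr}\Sigma^2\le C\ell^{2+4H}(N+N^{4H-2})\le C(N\ell^{1+2H})^2N^{4H-4}.
\]
Parts (1) and (4) of Lemma \ref{det} now give
\[
\min\big(D^X_T(\lambda),D^Y_T(\lambda)\big)\ge c\min\big(\lambda T^{1+2H}N^{-2H},\,N^{4-4H}\big).
\]
The choice $N=\lceil\lambda^{1/(4-2H)}\rceil$ proves (1). The choice $N=\lceil T^\chi\rceil$ gives $D^Y_T(\lambda)\ge cT^\rho$, by \eqref{chi}.

By Lemmas \ref{dec} and \ref{det}(2), $D^Y_T(\lambda)\le D^{Y^\circ}_T(\lambda)+C\log T$. Moreover $K^X_T=K^{Y^\circ}_T+\sigma_\zeta^2\,q\otimes q$, so
\[
D^X_T(\lambda)=D^{Y^\circ}_T(\lambda)+\log\big(1+\lambda\sigma_\zeta^2\langle q,(I+\lambda K^{Y^\circ}_T)^{-1}q\rangle_T\big).
\]
Since $\|K^{Y^\circ}_T\|\le CT$ and $\|q\|_T^2\ge ce^{2\theta T}$, the last term is at least $2\theta T-C\log T$. This proves (2).
\end{proof}

We now construct the extremal noises. For $n\in\Z$ and $m\ge1$, define the \emph{block}
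\[
I_{n,m}=\{(j,k)\in\Z^2:\ j=m-n,\ 2^m<k<2^{m+1}\}.
\]
It consists of the wavelets of scale $2^{n-m}$ whose positions $k2^{-j}$ lie in $(2^n,2^{n+1})$. The blocks are disjoint. The remaining indices, for which $k\le0$ or $k\in\{1,2,4,\dots\}$, are called \emph{free}.

A \emph{scheme} is a set $\mathcal S$ of pairs $(n,m)$, together with real numbers $d_{n,m}\ge1$ for $(n,m)\in\mathcal S$, such that
\begin{equation}\label{scheme}
A:=\sup_{n\in\Z}\ \sum_{m:(n,m)\in\mathcal S}2^{(2-2H)m}d_{n,m}^{-1/2}<\infty .
\end{equation}
For $(n,m)\in\mathcal S$, choose a prime $p$ with $\sqrt{d_{n,m}}<p\le2\sqrt{d_{n,m}}$. Since $p\ge\max(2,2^{(2-2H)m}/A)$, there is an integer $N_0$, depending only on $H$ and $A$, with $p^{N_0+1}\ge2^m$. So we can assign to the indices $(j,k)\in I_{n,m}$ distinct polynomials $\pi_k$ over $\mathbb F_p$ of degree at most $N_0$. Following \cite{DV}, take independent standard normal variables $(\xi_{a,b})_{a,b\in\mathbb F_p}$ and put
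\[
\eta_{jk}=p^{-1/2}\sum_{a\in\mathbb F_p}\xi_{a,\pi_k(a)} .
\]
These variables span a space of dimension at most $p^2\le4d_{n,m}$. Two of the polynomials agree in at most $N_0$ points, so
\begin{equation}\label{coh}
E\eta_{jk}^2=1,\qquad 0\le E(\eta_{jk}\eta_{jl})\le N_0\,d_{n,m}^{-1/2}\quad(k\ne l).
\end{equation}
We use independent arrays $\xi$ for different blocks. All other $\eta_{jk}$ are taken to be further independent standard normal variables, and we put $d_{n,m}=2^m$ for $(n,m)\notin\mathcal S$. The noise of the scheme is
\begin{equation}\label{defG}
G_t=\sum_{j,k\in\Z}\psi_{jk}(t)\eta_{jk}.
\end{equation}
By Proposition \ref{wav}, the series converges absolutely in $L^2(P)$.

\begin{lemma}\label{constr}
For every scheme, the process \eqref{defG} has a continuous version with the following properties.
\begin{enumerate}
\item Hypothesis \ref{hyp} holds, with $\Phi$ continuous on $(0,\infty)^2$ and $|\Phi(s,t)|\le C(s+t)^{2H-2}$.
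\item $\sigma_\zeta>0$ for every $\theta>0$.
\item For all $\theta,x>0$ there is $\lambda>0$, not depending on the scheme, such that $V_{2^\nu}(\lambda)\ge2x$ for all large integers $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put
\[
\Phi(s,t)=\sum_{(n,m)\in\mathcal S}\ \sum_{\substack{(j,k),(j,l)\in I_{n,m}\\k\ne l}}\psi_{jk}'(s)\psi_{jl}'(t)E(\eta_{jk}\eta_{jl}).
\]
For $s\ge0$ we have
\[
\sum_{(j,k)\in I_{n,m}}|\psi'_{jk}(s)|\le C2^{(1-H)(m-n)}(1+2^{-n}s)^{-2}.
\]
For $s\le2^{n+2}$ this holds because $\sum_k|\Psi'(\cdot-k)|$ is bounded. For $s>2^{n+2}$ it follows from $2^js-k\ge2^{m-1}2^{-n}s$ and the decay of $\Psi'$. By \eqref{coh} and \eqref{scheme}, the series defining $\Phi$ is therefore dominated by
\[
CN_0A\sum_{n\in\Z}2^{-(2-2H)n}\big(1+2^{-n}(s+t)\big)^{-2}\le C(s+t)^{2H-2}\le C(st)^{H-1},
\]
and it converges uniformly on $\{s+t\ge\epsilon\}$ for each $\epsilon>0$. Termwise integration gives the off-diagonal terms of $E(G_sG_t)$. The diagonal terms sum to $R_H(s,t)$, by Proposition \ref{wav}. A continuous version exists by \eqref{incr}.

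(2) Define
\[
\omega_j(z)=\int_0^\infty e^{-\theta2^{-j}u}\Psi'(z+u)\dif u,\qquad\text{so that}\quad\hat\omega_j(\xi)=\frac{i\xi}{\theta2^{-j}-i\xi}\hat\Psi(\xi).
\]
Then $\omega_j$ is a Schwartz function, $\|\omega_j\|_{L^2(\R)}\le\|\Psi\|_{L^2(\R)}$, and $\omega_j(0)\to-\Psi(0)\ne0$ as $j\to\infty$. For a free index we have $E(\eta_{jk}G_t)=\psi_{jk}(t)$, and hence
\begin{equation}\label{free}
E(\eta_{jk}Y_t)=2^{-jH}\omega_j(2^jt-k).
\end{equation}
In particular $E(\eta_{j0}\zeta)\ne0$ for large $j$.

(3) Fix $j\ge0$ with $2^j\omega_j(0)^2>4x\|\Psi\|^2_{L^2(\R)}$, and put $a=2^{-2jH}\omega_j(0)^2$ and $\lambda=4x/a$. For $T=2^\nu$ and $k=2^jT$, the index $(j,k)$ is free. By \eqref{free}, $e_T:=E(\eta_{jk}\zeta)=O(1/T)$. Let $U=\eta_{jk}-e_T\zeta/\sigma_\zeta^2$. Then $EU^2\le1$ and $E(U\zeta)=0$, so
\[
h(t):=E(UX_t)=-2^{-jH}\omega_j(2^j(t-T))+e_T\mu(t).
\]
Thus $h(T)^2\to a$ and $\limsup\|h\|_T^2<a/(4x)$ as $\nu\to\infty$. For every $g\in L^2[0,T]$,
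\[
h(T)=E\big(U(X_T-\langle g,X\rangle_T)\big)+\langle g,h\rangle_T .
\]
The Cauchy--Schwarz inequality gives $h(T)^2\le V_T(\lambda)(\lambda^{-1}+\|h\|_T^2)$. Hence $\liminf_\nu V_{2^\nu}(\lambda)>2x$.
\end{proof}

\begin{lemma}\label{upper}
Let $0<\gamma<1$ and $\tau_{n,m}=2^{(1+2H)n-2Hm}$. For every scheme, every $\lambda>0$ and every $T=2^\nu$ with $\nu\in\Z$,
\[
D^G_T(\lambda)\le C(\lambda T^{1+2H})^\gamma+C\sum_{n\le\nu}\sum_{m\ge1}\min\big\{\lambda\tau_{n,m},\ d_{n,m}^{1-\gamma}(\lambda\tau_{n,m})^\gamma\big\},
\]
where $C$ depends only on $H$, $\Psi$ and $\gamma$.
\end{lemma}

\begin{proof}
The process $(T^{-H}G_{Tt})_{t\ge0}$ is the noise of the scheme obtained by the shift $n\mapsto n-\nu$. Replacing $\lambda$ by $\lambda T^{1+2H}$, we may therefore assume $T=1$. Norms below are in $L^2[0,1]$.

Let $\Pi$ be the orthogonal projection onto the functions with zero mean. The process $G-\Pi G$ has rank at most one, and its second moment is bounded by Proposition \ref{wav}. By Lemma \ref{det}, $D^G_1(\lambda)\le C\lambda^\gamma+D^{\Pi G}_1(2\lambda)$. We split $\Pi G$ into independent terms, one for each free index and one for each block, and apply parts (2) and (3) of Lemma \ref{det}.

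With $h=\min(H,1-H)$ we have, for every $N$,
\[
\|\Pi\psi_{jk}\|\le C_N2^{-h|j|}\big(1+\operatorname{dist}(k,[0,2^j])\big)^{-N}.
\]
For $j\ge0$ this follows by dropping the constant $\Psi(-k)$, and for $j<0$ from the mean value theorem. Fix $N>1+1/\gamma$.

For each $j$, at most $|j|+2$ free indices have $k\in[0,2^j]$. So the free indices contribute at most $C\lambda^\gamma\sum_j(|j|+2)2^{-2\gamma h|j|}\le C\lambda^\gamma$.

In a block with $n\ge1$ we have $\operatorname{dist}(k,[0,2^j])\ge2^{m-1}$, and the rank is at most $2^m$. These blocks contribute at most
\[
C\lambda^\gamma\sum_{j\in\Z}\sum_{m\ge1}2^m\big(2^m2^{-h|j|}2^{-Nm}\big)^{2\gamma}\le C\lambda^\gamma .
\]

For a block with $n\le0$, the corresponding term is $\Pi F^{n,m}$, where
\begin{equation}\label{defF}
F^{n,m}_t=2^{-jH}\sum_{2^m<k<2^{m+1}}\Psi(2^jt-k)\eta_{jk},\qquad j=m-n .
\end{equation}
Its rank is at most $4d_{n,m}$, and
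\[
E\|F^{n,m}\|^2\le2^{-2jH}\int_\R\Big(\sum_{2^m<k<2^{m+1}}|\Psi(2^jt-k)|\Big)^2\dif t\le C2^{-2jH}2^{m-j}=C\tau_{n,m}.
\]
Lemma \ref{det}(3), used with the exponents $1$ and $\gamma$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
(1) Choose $\lambda$ with $v(\lambda)<2x$, and combine Lemmas \ref{limV}, \ref{tail}(2) and \ref{lower}(2).

(2) and (3). Let $0<\delta\le1$ and $L\ge0$, and put $M_n=\chi n+L$. Define
\[
\mathcal S=\{(n,m):n\ge n_0,\ 1\le m\le M_n\},\qquad d_{n,m}=\delta\,2^{(2-2H)(m+M_n)},
\]
with $n_0$ so large that all these $d_{n,m}$ are at least $1$. This is a scheme, since the sums in \eqref{scheme} equal $\delta^{-1/2}\sum_{1\le m\le M_n}2^{(1-H)(m-M_n)}$.

Fix $\gamma>0$ so small that $(1+2H)\gamma<\rho$ and $2H\gamma<(2-2H)(1-\gamma)$, and apply Lemma \ref{upper}. The terms with $n<n_0$ have a finite sum. Let $n\ge n_0$. By \eqref{chi},
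\[
\sum_{m>M_n}\lambda\tau_{n,m}\le C\lambda2^{-2HL}2^{\rho n}.
\]
For $m\le M_n$, the numbers $d_{n,m}^{1-\gamma}\tau_{n,m}^\gamma$ increase geometrically in $m$. By \eqref{chi} and $4-4H\le1$,
\[
\sum_{m\le M_n}d_{n,m}^{1-\gamma}(\lambda\tau_{n,m})^\gamma\le C\big(\delta2^{(4-4H)M_n}\big)^{1-\gamma}(\lambda2^{\rho n})^\gamma\le C(\delta2^L)^{1-\gamma}\lambda^\gamma2^{\rho n}.
\]
Summing over $n\le\nu$, we get for fixed $\lambda$ and $T=2^\nu\to\infty$
\begin{equation}\label{DG}
D^G_T(\lambda)\le C\big(\lambda2^{-2HL}+(\delta2^L)^{1-\gamma}\lambda^\gamma\big)T^\rho+o(T^\rho),
\end{equation}
where $C$ does not depend on $\delta$, $L$ or $\lambda$.

To pass from $G$ to $X$, rewrite \eqref{sol} on $[0,T]$ as
\[
X_t=\Big(G_t-\theta\int_t^Te^{-\theta(s-t)}G_s\dif s\Big)+\theta e^{\theta t}\int_0^Te^{-\theta s}G_s\dif s .
\]
The first term is the image of $G$ under an operator of norm at most $2$. The second has rank at most one and mean square norm at most $Ce^{2\theta T}$. By Lemma \ref{det},
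\[
D^X_T(\lambda)\le D^G_T(8\lambda)+\log(1+C\lambda e^{2\theta T}).
\]
Now take $\lambda$ from Lemma \ref{constr}(3). It does not depend on $\delta$ or $L$. For large $T=2^\nu$, Lemma \ref{tail}(3) yields
\[
P(\tilde\theta_T>x)\ge c\exp\big(-\tfrac12D^X_T(2\lambda)\big)\ge c\exp\big(-\theta T-\tfrac12D^G_T(16\lambda)\big).
\]
For $H>\frac34$, take $\delta=1$ and $L=0$. Then the noise does not depend on $\theta$ or $x$, and \eqref{DG} gives (2). For $H=\frac34$ we have $\rho=1$. Choosing first $L$ large and then $\delta$ small, we obtain $D^G_T(16\lambda)\le\epsilon T$ for large $T=2^\nu$. This gives (3). In both cases the noise satisfies Hypothesis \ref{hyp} and is non-degenerate, by Lemma \ref{constr}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $H<\frac34$, apply Theorem \ref{thmA}(3). For $H\ge\frac34$, fix $\epsilon>0$ and $\theta+\epsilon<y<x$. An LDP with speed $T$, with any rate function, would imply
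\[
\limsup T^{-1}\log P(\tilde\theta_T\ge x)\le\liminf T^{-1}\log P(\tilde\theta_T>y).
\]
The right side is at most $-y$, by Theorem \ref{thmA}(2). For the noise of Theorem \ref{thmB}(2) or (3), the left side is at least $-\theta-\epsilon>-y$. So no such LDP holds for this noise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
By \eqref{sol}, $X=(I+\mathcal V)G$ on $[0,T]$, where $\mathcal V$ is a compact Volterra operator and $I+\mathcal V$ is invertible.

(1) Let $a=(1-H)/2$ and $\mathcal Jh(t)=\int_0^tu^{-a}h(u)\dif u$. Then $K^G_T-K^{B^H}_T=\mathcal J\Phi_a\mathcal J^*$, where $\Phi_a$ has the kernel $(uv)^a\Phi(u,v)$. This kernel is square integrable on $[0,T]^2$, so $s_n(\Phi_a)=o(n^{-1/2})$.

Divide $[0,T]$ into at most $2n$ intervals, each of length at most $T/n$ and with $\int u^{-2a}\dif u\le C/n$. On each interval, replace $\mathcal Jh$ by its value at the left end. By the Cauchy--Schwarz inequality, the error has norm at most $Cn^{-1}\|h\|_T$. Thus $s_n(\mathcal J)=O(1/n)$. By Theorem \ref{known}(2) and $H\le\frac34$,
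\[
s_n(K^G_T-K^{B^H}_T)=o(n^{-5/2})=o(n^{-1-2H}).
\]
Hence $s_n(K^G_T)\sim s_n(K^{B^H}_T)$, by parts (1) and (2) of Theorem \ref{known}. Since $\mathcal V$ is compact, the singular values of
\[
K^X_T-K^G_T=\mathcal VK^G_T+K^G_T\mathcal V^*+\mathcal VK^G_T\mathcal V^*
\]
are also $o(n^{-1-2H})$. So the eigenvalues for $X$, $G$ and $B^H$ have the same asymptotics. It follows that $D^Z_T(\lambda)\sim D^{B^H}_T(\lambda)\sim c\lambda^{1/(1+2H)}$, and Theorem \ref{known}(3) applies.

(2) For every $\lambda>0$,
\[
e^{-D^Z_T(\lambda)/2}-e^{-\lambda\varepsilon^2/2}\le P(\|Z\|_T\le\varepsilon)\le e^{(\lambda\varepsilon^2-D^Z_T(\lambda))/2}.
\]
Let $0<\alpha<1$, and take $\lambda$ to be a suitable multiple of $\varepsilon^{-2/(1-\alpha)}$. We see that a lower (upper) bound of order $\lambda^\alpha$ for $D^Z_T(\lambda)$ gives a lower (upper) bound of order $\varepsilon^{-2\alpha/(1-\alpha)}$ for $-\log P(\|Z\|_T\le\varepsilon)$. Since $c\|G\|_T\le\|X\|_T\le C\|G\|_T$, each such bound need only be proved for one of $X$ and $G$.

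The lower bound in (2) now follows from Lemma \ref{lower}(1). For the upper bound, approximate $G$ by step functions on $n$ equal intervals. By \eqref{incr}, $\sum_{i>n}s_i(K^G_T)\le Cn^{-2H}$. Hence $s_n(K^G_T)\le Cn^{-1-2H}$ and $D^G_T(\lambda)\le C\lambda^{1/(1+2H)}$.

(3) Put $b=\beta H\in(4-4H,1]$ and $\alpha=b/(b+2H)$, so that $2\alpha/(1-\alpha)=\beta$. Let $\mathcal S$ contain all pairs $(n,m)$, with $d_{n,m}=2^{bm}$. Then \eqref{scheme} holds. We must show that $D^G_T(\lambda)\asymp\lambda^\alpha$ as $\lambda\to\infty$. The scheme is invariant under shifts of $n$, and $D^G_T$ is monotone in $T$, so it is enough to consider $T=1$.

Apply Lemma \ref{upper} with $\gamma<\alpha$, and put $\lambda_n=\lambda2^{(1+2H)n}$. The first expression in the minimum decreases geometrically in $m$, and the second increases geometrically. Both equal $\lambda_n^\alpha$ when $2^{(b+2H)m}=\lambda_n$. Hence, for $\lambda\ge1$,
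\[
D^G_1(\lambda)\le C\lambda^\gamma+C\sum_{n\le0}\lambda_n^\alpha\le C\lambda^\alpha .
\]

For the lower bound, consider $F=F^{-1,m}$ from \eqref{defF}, so that $j=m+1$. It differs from the contribution of the block $I_{-1,m}$ to \eqref{defG} by a random constant of bounded variance. By Lemma \ref{det}(2), $D^F_1(\lambda)\le D^G_1(2\lambda)+\log(1+C\lambda)$. By \eqref{coh},
\[
E(F_sF_t)=2^{-2jH}\Big(\sum_{2^m<k<2^{m+1}}\Psi(2^js-k)\Psi(2^jt-k)+O(2^{-bm/2})\Big).
\]
The sum is bounded in absolute value by $C(1+2^j|s-t|)^{-1}$. Its integral over $s=t\in[0,1]$ tends to $\frac12\|\Psi\|^2_{L^2(\R)}$ as $m\to\infty$. Since $b\le1$, for large $m$ we get
\[
\operatorname{tr}K^F_1\ge c2^{-2Hm},\qquad\operatorname{tr}(K^F_1)^2\le C2^{-4Hm}2^{-bm}.
\]
Lemma \ref{det}(4) gives $D^F_1(\lambda)\ge c\min(\lambda2^{-2Hm},2^{bm})$. Choosing $m$ with $2^{(b+2H)m}\asymp\lambda$, we obtain $D^G_1(\lambda)\ge c\lambda^\alpha$ for large $\lambda$.
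\end{proof}

\end{document}
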